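# How Large Can the Optimal Acceptance Rate of Random-Walk Metropolis Algorithms Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Roberts and Rosenthal showed that, for a broad class of smooth targets, the acceptance rate which maximizes the expected squared jumping distance (ESJD) of the random-walk Metropolis algorithm is asymptotically at most 0.234. We ask whether this is true of every target. It is not: the uniform distribution on a thin spherical shell has an asymptotically optimal acceptance rate above 0.235. However, the excess can never be large. For every probability density on $\mathbb R^d$, with no further assumption, the optimal acceptance rate is below $5/18+1/d\approx 0.278+1/d$. In high dimensions, tuning to 0.234 always attains at least 98.6% of the ESJD available at any higher acceptance rate. We also show that the bound 0.234 holds whenever the log acceptance ratio is asymptotically normal at the optimal scaling.

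**Contents.** 1. Introduction. 2. Background on Optimal Scaling. 3. Main Results. 4. Examples and Applications. References. Appendices A–D.

## 1. Introduction

The random-walk Metropolis (RWM) algorithm is usually tuned through its acceptance rate. This practice goes back to Roberts, Gelman and Gilks [RGG97], who found the asymptotically optimal rate 0.234 for smooth i.i.d. product targets. The same number was later obtained for Gibbs fields [BR00], for changes of measure from Gaussian laws [MPS12], under rotation-invariant conditions on the gradient and Hessian [She13], and under $L^p$ mean differentiability [DLMR17]. See [DSZ26] for a recent unified treatment of product targets and [LWDR24] for simulations.

Several exceptions are known. Bédard [Béd08] found smaller optimal rates when a few coordinates have very small scales. Sherlock and Roberts [SR09] showed that, for spherically symmetric unimodal targets, the limiting rate is 0.234 if the radius concentrates and smaller otherwise. Neal, Roberts and Yuen [NRY12] obtained $e^{-2}\approx0.135$ for discontinuous product targets. Vogrinc and Kendall [VK21] obtained rates between 0 and 0.234 for rough product targets.

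All of these exceptions lie on the same side of 0.234. Yang, Roberts and Rosenthal [YRR20, Theorem 3.13], using an argument from [Taw17], proved that this must be so for targets satisfying certain sparsity and smoothness conditions. Those conditions exclude the discontinuous and rough examples, which nevertheless obey the bound. It is therefore natural to ask:

> *Is 0.234 an upper bound on the asymptotically optimal acceptance rate for all targets? If not, is there any nontrivial upper bound?*

For isotropic Gaussian proposals and the ESJD criterion, we know of no earlier example with a limit above 0.234, and of no earlier upper bound valid for arbitrary targets. The general results of Fill and Janson [FJ26] on lag-one autocorrelation concern the size of the ESJD, rather than the acceptance rate at its maximum.

In this paper, we show that the answer to the first question is no and the answer to the second is yes. The largest asymptotically optimal acceptance rate lies between 0.235 and $5/18$. We do not determine its exact value. The lower bound comes from a spherical shell, so unimodality cannot be dropped from [SR09]. The upper bound is non-asymptotic and needs no smoothness, moment or independence condition. Since a Taylor expansion of the log density is then unavailable, we instead run the heat flow on the level sets of the density and derive a differential inequality for the acceptance rate.

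Section 2 fixes notation and recalls the bound of [YRR20]. Section 3 contains the general upper bound, its consequence for efficiency, and a condition under which the bound improves to 0.234. Section 4 treats the shell and product targets without derivatives. The longer proofs are in Appendices A–D. Two of them end with finite numerical computations, which are displayed in full.

## 2. Background on Optimal Scaling

### 2.1. Optimal scaling by maximizing ESJD

Let $\pi^d$ be a probability density on $\mathbb R^d$. Let $X\sim\pi^d$ and $Z\sim\mathcal N(0,I)$ be independent. In stationarity, the RWM algorithm with scaling $\sigma>0$ proposes $Y=X+\sigma Z$ and accepts it with probability $1\wedge e^{R}$, where
$$R:=\log\frac{\pi^d(Y)}{\pi^d(X)}\in[-\infty,\infty).$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $|A|$ for the volume of a set $A$.

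**Definition 2.1.** (Acceptance rate and ESJD)
$$a(\sigma):=\mathbb E[1\wedge e^R],\qquad \operatorname{ESJD}(\sigma):=\mathbb E\big[\|Y-X\|^2(1\wedge e^R)\big].$$
A global maximizer $\hat\sigma\in(0,\infty)$ of the ESJD is an *optimal scaling*, and $a(\hat\sigma)$ is an *optimal acceptance rate*.

In the setting of [RGG97], the limiting acceptance rate is $2\Phi(-m)$ and the limiting ESJD is proportional to $m^2\Phi(-m)$, where $m$ is a constant multiple of $\sigma\sqrt d$. The function $m\phi(m)/\Phi(-m)$ is strictly increasing on $[0,\infty)$, so the maximizer $\hat m\approx1.19$ is the unique solution of
$$2\Phi(-\hat m)=\hat m\,\phi(\hat m).\tag{1}$$
The corresponding acceptance rate is $2\Phi(-\hat m)=0.2338\ldots$

### 2.2. The upper bound for smooth targets

Let $I_d(x):=d^{-1}\|\nabla\log\pi^d(x)\|^2$. Conditions (A1)–(A4) of [YRR20] restrict the first three derivatives of $\log\pi^d$ and the dependence among coordinates.

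**Proposition 2.2.** [YRR20, Theorems 3.10 and 3.13] *Under (A1)–(A4), with $\sigma^2=\ell^2/(d-1)$, we have $a(\sigma)=\bar a(\ell)+o(1)$ and $\operatorname{ESJD}(\sigma)=\ell^2\bar a(\ell)+o(1)$, where*
$$\bar a(\ell):=2\,\mathbb E\,\Phi\big(-\ell\sqrt{I_d(X)}/2\big).$$
*If $\hat\ell$ maximizes $\ell^2\bar a(\ell)$, then $\bar a(\hat\ell)\le2\Phi(-\hat m)$.*

The bound is derived from the form of $\bar a$, which is a scale mixture of the classical curve. We will not use this proposition in our proofs. Our interest is in the constant that replaces $2\Phi(-\hat m)$ when all conditions are removed.

**Definition 2.3.** (Largest asymptotically optimal acceptance rate)
$$a^*:=\limsup_{d\to\infty}\ \sup\big\{a(\hat\sigma):\ \pi^d\text{ is a density on }\mathbb R^d\text{ and }\hat\sigma\text{ is an optimal scaling for it}\big\}.$$

## 3. Main Results

Section 3.1 bounds the slope of the acceptance rate for all targets and deduces a bound on the optimal rate. Section 3.2 recovers the constant 0.234 under asymptotic normality. We begin with a summary of the answer to our question.

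**Corollary 3.1.** (of Theorems 3.5 and 4.2) *We have $0.235<a^*\le 5/18$.*

Our starting point is a spectral representation. Define the overlap
$$C(z):=\int\min\{\pi^d(x),\pi^d(x+z)\}\,dx .$$
This is a mixture of set covariograms [Mat75], and its positive definiteness is well known in extreme value theory; see for example [SBS15]. Throughout, the Fourier transform is unitary and $D:=\frac{\sigma}{2}\frac{d}{d\sigma}$ is the derivative with respect to $\log\sigma^2$.

**Lemma 3.2.** *Let $A_r:=\{\pi^d>r\}$ and $\mu(\xi):=\int_0^\infty|\widehat{\mathbf 1_{A_r}}(\xi)|^2\,dr$. Then $\mu$ is a probability density. Writing $\lambda:=\sigma^2\|\xi\|^2/2$, define*
$$a_k(\sigma):=\int\lambda^ke^{-\lambda}\mu(\xi)\,d\xi,\qquad k=0,1,2,\dots$$
*Then $a=a_0$, $Da_k=ka_k-a_{k+1}$, and*
$$\operatorname{ESJD}=\sigma^2(d\,a-2a_1),\qquad D\operatorname{ESJD}>\sigma^2\big[d(a-a_1)-1\big].\tag{2}$$
*In particular, $a(\sigma)$ decreases continuously and strictly from 1 to 0.*

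*Proof.* Since $\int_0^\infty|A_r|\,dr=1$, Plancherel's theorem gives $\int\mu=1$ and
$$C(z)=\int_0^\infty|A_r\cap(A_r-z)|\,dr=\int e^{iz\cdot\xi}\mu(\xi)\,d\xi .$$
Hence $a(\sigma)=\mathbb E\,C(\sigma Z)=a_0(\sigma)$. The formula for $Da_k$ follows from $D\lambda=\lambda$.

Differentiating the $\mathcal N(0,\sigma^2I)$ density gives $2Da=\mathbb E[(\|Z\|^2-d)\,C(\sigma Z)]$. Since $\operatorname{ESJD}=\sigma^2\,\mathbb E[\|Z\|^2C(\sigma Z)]$, the identity in (2) follows. Therefore
$$D\operatorname{ESJD}=\sigma^2\big[d(a-a_1)-(4a_1-2a_2)\big].$$
Finally, $4\lambda-2\lambda^2<1+\lambda+\lambda^2/2\le e^\lambda$ for $\lambda\ge0$, so $4a_1-2a_2<1$. ∎

### 3.1. An upper bound for all targets

By (2), the ESJD can stop increasing only when $a<a_1+1/d$, where $a_1=-Da$. The following theorem is the key estimate.

**Theorem 3.3.** (Slope of the acceptance rate) *For every $d\ge1$, every density $\pi^d$ and every $\sigma>0$,*
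$$a_1(\sigma)=-\frac{da}{d\log\sigma^2}\le\frac5{18}.$$

*Proof.* See Appendix A. ∎

**Remark 3.4.** Positivity of $\mu$ alone gives $a_1\le1/e\approx0.368$. The improvement uses the fact that $\mu$ is built from indicator functions. The constant cannot be lowered below $\phi(1)\approx0.242$, which is the largest slope of the classical curve $2\Phi(-m)$ with respect to $\log m^2$. ◁

**Theorem 3.5.** (Upper bound on the optimal acceptance rate) *For every $d\ge1$ and every density $\pi^d$, the ESJD is strictly increasing in $\sigma$ wherever $a(\sigma)\ge 5/18+1/d$. Hence every local or global maximizer $\hat\sigma$ of the ESJD satisfies*
$$a(\hat\sigma)<\frac5{18}+\frac1d .$$

*Proof.* By (2) and Theorem 3.3, $D\operatorname{ESJD}>\sigma^2[d(a-5/18)-1]$. ∎

Even when the optimal rate exceeds 0.234, little is lost by tuning to 0.234.

**Corollary 3.6.** (Efficiency of the rate 0.234) *For any density $\pi^d$, let $\sigma_0$ be the scaling with $a(\sigma_0)=0.234$. Then*
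$$\operatorname{ESJD}(\sigma_0)\ \ge\ \Big(0.986-\frac{2.4}{d}\Big)\sup_{\sigma:\ a(\sigma)\ge0.234}\operatorname{ESJD}(\sigma).$$

*Proof.* Suppose $a=a(\sigma)\ge0.234$. Theorem 3.3 gives $\log(\sigma_0^2/\sigma^2)\ge3.6\,(a-0.234)$. Using (2) and $ae^{-3.6a}\le1/(3.6e)$, we get
$$\operatorname{ESJD}(\sigma)\le d\sigma^2a\le d\sigma_0^2\,a\,e^{-3.6(a-0.234)}\le d\sigma_0^2\,\frac{e^{-0.1576}}{3.6}<0.2373\,d\sigma_0^2 .$$
On the other hand, (2) and Theorem 3.3 give
$$\operatorname{ESJD}(\sigma_0)\ge d\sigma_0^2\Big(0.234-\frac5{9d}\Big)\ge0.2373\,d\sigma_0^2\Big(0.986-\frac{2.4}d\Big).$$
The claim follows when the last factor is positive, and is trivial otherwise. ∎

**Remark 3.7.** The class of all densities is invariant under invertible linear maps. These results therefore also hold for proposals $\mathcal N(x,\sigma^2\Sigma)$ with any positive definite $\Sigma$, provided a jump $z$ is measured by $z^T\Sigma^{-1}z$. ◁

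### 3.2. The upper bound 0.234 under asymptotic normality

The next result identifies a feature that any counterexample must have: its log acceptance ratio is not asymptotically normal. Normality is assumed at the optimal scaling only. Nothing is assumed about how the limiting variance depends on the scaling, or about the order of $\hat\sigma_d$.

**Theorem 3.8.** (Normal log acceptance ratios) *Let $\{\pi^d\}$ be any densities with optimal scalings $\hat\sigma_d$. Suppose that, at $\sigma=\hat\sigma_d$, the log acceptance ratio $R$ converges weakly to a normal law. Then*
$$\lim_{d\to\infty}a(\hat\sigma_d)\le2\Phi(-\hat m)=0.2338\ldots$$

*Proof.* See Appendix C. ∎

The targets of [RGG97] show that the constant is sharp.

## 4. Examples and Applications

We first give a target whose optimal rate exceeds 0.234. We then apply the proof of Theorem 3.8 to product targets that may be nowhere differentiable.

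### 4.1. A target with optimal acceptance rate above 0.234

**Example 4.1.** (A spherical shell) For $d\ge12$, let $\pi^d$ be the uniform density on
$$S_d:=\{x\in\mathbb R^d:\ d-11\le\|x\|^2\le d\}.$$
This is a ball from which a concentric core, holding about 0.4% of the volume when $d$ is large, has been removed. ◁

**Theorem 4.2.** (Optimal scaling for the shell) *In Example 4.1, optimal scalings $\hat\sigma_d$ exist. For any choice of them, $a(\hat\sigma_d)$ converges and*
$$\lim_{d\to\infty}a(\hat\sigma_d)>0.235.$$

*Proof.* See Appendix D. ∎

Numerically, the limit is about 0.2352, whereas the full ball has the classical limit 0.2338 [SR09]. Removing the core creates extra rejections at every fixed scaling. It also moves the optimum towards smaller steps, and this second effect is the larger one.

**Remark 4.3.** The discontinuity of the density plays no role. Let $\tilde\pi^d$ be the convolution of $\pi^d$ with $\mathcal N(0,\epsilon^2I)$, and let $\tilde C$ be its overlap. Then
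$$|C(z)-\tilde C(z)|\le\|\pi^d-\tilde\pi^d\|_{L^1},\qquad \tilde C(z)\le2\,\tilde\pi^d\{x:\|x\|\ge\|z\|/2\}.$$
So, for small enough $\epsilon=\epsilon_d$, we have $\sup_z(1+\|z\|^2)|C(z)-\tilde C(z)|\le1/d$. The acceptance rate and the ESJD then change by at most $1/d$, uniformly in $\sigma$. The proof of Theorem 4.2 thus applies to these smooth, positive, spherically symmetric densities as well. ◁

### 4.2. Product targets without derivatives

**Proposition 4.4.** *Let $\pi^d(x)=\prod_{i=1}^df(x_i)$ have optimal scalings $\hat\sigma_d$. Suppose that, for every $\epsilon>0$,*
$$\mathbb P\big(f(X_1+\sigma Z_1)<e^{-\epsilon}f(X_1)\big)=o(\sigma^2)\quad\text{as }\sigma\to0.\tag{3}$$
*Then $\limsup_{d\to\infty}a(\hat\sigma_d)\le2\Phi(-\hat m)$.*

*Proof.* See Appendix C. ∎

Condition (3) holds whenever $\log f$ is uniformly continuous, since the probability is then at most $\mathbb P(|\sigma Z_1|>\delta)$ for some $\delta>0$. For example, one may take $f(x)\propto e^{-|x|+W(x)}$ with $W$ a Weierstrass function.

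## Appendix A. Proof of Theorem 3.3

Throughout, $\Lambda:=23/5$ and $J(v):=\phi(\Phi^{-1}(v))$ for $v\in(0,1)$. We will show that
$$\Lambda a_1\le a_2+1\qquad\text{for all }\sigma>0.\tag{4}$$
This suffices. Indeed, (4) gives $Da_1=a_1-a_2\le1-\frac{18}5a_1$, so with $s=\sigma^2$,
$$D\Big[s^{18/5}\Big(a_1-\frac5{18}\Big)\Big]=s^{18/5}\Big(Da_1+\frac{18}5a_1-1\Big)\le0 .$$
Since $a_1$ is bounded, the expression in square brackets tends to 0 as $s\to0$. It is therefore nonpositive for all $s$, which is the theorem.

To prove (4), we work with one level set at a time. For a set $A$ with $0<|A|<\infty$, let
$$u(x):=\mathbb P(x+Z\in A).$$
Then $u$ is smooth, $0<u<1$, $\int u=|A|$, and $\hat u=e^{-\|\xi\|^2/2}\,\widehat{\mathbf 1_A}$. In particular, $\nabla u$ and $\Delta u$ are square integrable.

The first ingredient is a known gradient bound of Bakry and Ledoux [BL96], whose short proof we include.

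**Lemma A.1.** *We have $\|\nabla u\|\le J(u)$.*

*Proof.* Fix $x$ and a unit vector $\theta$, and put $w=\Phi^{-1}(u(x))$. Then
$$\theta\cdot\nabla u(x)=\mathbb E\big[\mathbf 1_A(x+Z)(\theta\cdot Z+w)\big]-w\Phi(w)\le\mathbb E(\theta\cdot Z+w)_+-w\Phi(w)=\phi(w).\qquad∎$$

The second ingredient is a function of one variable. It lets us complete a square, as in the standard proofs of Hardy inequalities.

**Lemma A.2.** *There is a smooth function $G:(0,1)\to\mathbb R$ such that $|G'(v)|J(v)^2/v$ is bounded and, for all $v\in(0,1)$,*
$$G(v)^2\le v,\qquad\big(\Lambda-2G'(v)\big)J(v)^2+G(v)^2\le v.\tag{5}$$

*Proof.* See Appendix B. ∎

**Lemma A.3.** *We have $\Lambda\int\|\nabla u\|^2\le\int(\Delta u)^2+|A|$.*

*Proof.* By Lemmas A.1 and A.2, $G(u)\in L^2$ and $G'(u)\|\nabla u\|^2\in L^1$. Hence both the vector field $G(u)\nabla u$ and its divergence are integrable, so the divergence integrates to zero. That is,
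$$\int G(u)\Delta u=-\int G'(u)\|\nabla u\|^2 .$$
Expanding $\int(\Delta u+G(u))^2\ge0$ now yields
$$\Lambda\int\|\nabla u\|^2-\int(\Delta u)^2\le\int\Big[\big(\Lambda-2G'(u)\big)\|\nabla u\|^2+G(u)^2\Big].$$
The last integrand is an affine function of $\|\nabla u\|^2$, which lies in $[0,J(u)^2]$ by Lemma A.1. By (5), it is at most $u$ at both ends of this interval. So the right-hand side is at most $\int u=|A|$. ∎

The quantities $a_k$ do not change when the target and $\sigma$ are dilated by the same factor. We may thus assume $\sigma^2=2$, so that $\lambda=\|\xi\|^2$. By Plancherel's theorem, Lemma A.3 for $A=A_r$ reads
$$\int(\Lambda\lambda-\lambda^2)\,e^{-\lambda}\,|\widehat{\mathbf 1_{A_r}}(\xi)|^2\,d\xi\le|A_r| .$$
This also holds trivially if $|A_r|=0$. Integrating over $r\in(0,\infty)$ gives (4), and the proof of Theorem 3.3 is complete.

## Appendix B. Proof of Lemma A.2

Write $y:=w+0.8$ and define $G(\Phi(w)):=g(w)\phi(w)$, where
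$$g(w):=0.18+0.912y-0.046y^2+0.184y^3-0.011y^4+0.022y^5 .$$
Then $G'(\Phi(w))=g'(w)-wg(w)$ is a polynomial in $w$. The function
$$U(w):=\Phi(w)/\phi(w)^2$$
is positive and grows faster than any polynomial as $w\to\pm\infty$. Hence $|G'(v)|J(v)^2/v$ is bounded.

### B.1. The second inequality in (5)

After division by $\phi(w)^2$, this inequality becomes $Q\le U$ on $\mathbb R$, where
$$Q:=\Lambda+g^2+2wg-2g'=\sum_{n=0}^{10}q_ny^n .$$
We bound $U$ from below by a polynomial and compare coefficients.

Expand $U=\sum_nu_ny^n$ and $1/\phi=\sum_nr_ny^n$. The equations $(1/\phi)'=w/\phi$ and $U'=2wU+1/\phi$ give
$$(n+1)r_{n+1}=-0.8\,r_n+r_{n-1},\qquad(n+1)u_{n+1}=-1.6\,u_n+2u_{n-1}+r_n,$$
with $r_{-1}=u_{-1}=0$. The initial values are $r_0=1/\phi(0.8)\approx3.4519474$ and $u_0=r_0^2\,\Phi(-0.8)$, where $\Phi(-0.8)\approx0.2118554$. In the table, the $q_n$ are exact and the other entries are rounded. The last column is defined below.

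| $n$ | $r_n$ | $u_n$ | $q_n$ | $e_n$ |
|---:|---:|---:|---:|---:|
| 0 | 3.451947 | 2.524456 | 2.520400 | 4.06 |
| 1 | −2.761558 | −0.587183 | −0.586880 | −0.30 |
| 2 | 2.830597 | 1.613424 | 1.608784 | 4.64 |
| 3 | −1.675345 | −0.308416 | −0.316064 | 7.65 |
| 4 | 1.042718 | 0.511242 | 0.499372 | 5.39 |
| 5 | −0.501904 | −0.078420 | −0.086272 | 2.09 |
| 6 | 0.240707 | 0.107675 | 0.118996 | 1.80 |
| 7 | −0.099210 | −0.012630 | −0.006072 | −0.16 |
| 8 | 0.040009 | 0.017044 | 0.008217 | 0.83 |
| 9 | −0.014580 | −0.001391 | −0.000484 | −0.91 |
| 10 | 0.005167 | 0.002173 | 0.000484 | 0.81 |
| 11 | | −0.000099 | | |

Next we control the Taylor remainder on the whole line. We have
$$U(w)=\frac{\Phi(w)}{\phi(w)}\cdot\frac1{\phi(w)}=\int_0^\infty e^{wt-t^2/2}\,dt\int_{-\infty}^\infty e^{wt-t^2/2}\,dt .$$
So $U$ is the two-sided Laplace transform of a positive measure, and $U^{(10)}$ is convex. Both factors have nonnegative Maclaurin coefficients, so $U^{(11)}(0)\ge0$. Also $U^{(11)}(-0.8)=11!\,u_{11}<0$.

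It follows that $U^{(10)}$ attains its global minimum in $[-0.8,0]$, where it lies above its tangent at $-0.8$. Therefore, for all $w\in\mathbb R$,
$$\frac{U^{(10)}(w)}{10!}\ge u_{10}+8.8\,u_{11}>0.00217-0.00088=0.00129 .$$
By Taylor's theorem,
$$U\ge P:=\sum_{n=0}^9u_ny^n+0.00129\,y^{10}\qquad\text{on }\mathbb R .$$

Define the numbers $e_n$ by
$$1000\,(P-Q)=8y^4(y^2-0.4y-0.9)^2+\sum_{n=0}^{10}e_ny^n .$$
The first term on the right equals $6.48y^4+5.76y^5-13.12y^6-6.4y^7+8y^8$, which gives the last column of the table. With $e_{-1}=e_{11}=0$, the table shows that
$$e_n-\tfrac12\big(|e_{n-1}|+|e_{n+1}|\big)>0.25\qquad\text{for }n=0,2,\dots,10,$$
a margin much larger than the rounding errors. Since $|y|^{2k+1}\le\frac12(y^{2k}+y^{2k+2})$, we get $\sum_ne_ny^n\ge0$. Hence $U\ge P\ge Q$.

### B.2. The first inequality in (5)

If $w\le-1$, then $y\le-0.2$. So $0.18+0.912y<0$, and the other four terms of $g$ are negative too. Thus
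$$G(v)<0\qquad\text{for }0<v\le\Phi(-1)=0.158\ldots\tag{6}$$

The function $G$ extends continuously to $[0,1]$ with $G(0)=G(1)=0$. Suppose that $G(v)^2-v$ has a positive maximum, necessarily at some $v_0\in(0,1)$. Then $2G(v_0)G'(v_0)=1$, and the inequality of Section B.1 forces $2G'(v_0)>\Lambda$. Hence $0<G(v_0)<1/\Lambda$, and
$$v_0<G(v_0)^2<\Lambda^{-2}<0.05 .$$
This contradicts (6), and Lemma A.2 is proved.

## Appendix C. Proofs of Theorem 3.8 and Proposition 4.4

For $\tau\in\mathbb R$, write $\zeta:=\frac12+i\tau$ and $\kappa:=|\zeta|^2=\frac14+\tau^2$. Let $\psi_\tau:=(\pi^d)^{\zeta}$, taken to be 0 where $\pi^d=0$. This is a unit vector in $L^2(\mathbb R^d)$. With $e^{\zeta R}:=0$ when $R=-\infty$, Plancherel's theorem gives
$$H_\sigma(\tau):=\mathbb E\,e^{\zeta R}=\mathbb E\int\overline{\psi_\tau(x)}\,\psi_\tau(x+\sigma Z)\,dx=\int e^{-\lambda}|\hat\psi_\tau(\xi)|^2\,d\xi\in(0,1].\tag{7}$$
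Both results follow from the next lemma.

**Lemma C.1.** *Let $\hat\sigma_d$ be optimal scalings. Suppose that, along a sequence $d\to\infty$, we have $H_{\hat\sigma_d}(\tau)\to e^{-2m^2\kappa}$ for all $\tau$, where $0\le m<\infty$. Then $a(\hat\sigma_d)\to2\Phi(-m)$ and $m\ge\hat m$.*

*Proof.* Let $\omega(d\tau)=d\tau/(2\pi\kappa)$ be the Cauchy law with characteristic function $e^{-|t|/2}$. It gives the classical representation
$$\min\{p,q\}=\int p^{\bar\zeta}q^{\zeta}\,\omega(d\tau),\qquad p,q\ge0,$$
used for example in [VZ12]. Therefore $a(\sigma)=\int H_\sigma\,d\omega$. By (7) and Jensen's inequality for the concave function $-t\log t$,
$$0\le-DH_\sigma=\int\lambda e^{-\lambda}|\hat\psi_\tau|^2\,d\xi\le-H_\sigma\log H_\sigma\le1/e .$$
Hence $a_1\le-\int H_\sigma\log H_\sigma\,d\omega$.

A Gaussian integral gives $\int2m^2\kappa\,e^{-2m^2\kappa}\,d\omega=m\phi(m)$. Consequently $\int e^{-2m^2\kappa}\,d\omega=2\Phi(-m)$, since the two sides have the same derivative for $m>0$ and agree at $m=0$. By bounded convergence,
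$$a(\hat\sigma_d)\to2\Phi(-m),\qquad\limsup_d a_1(\hat\sigma_d)\le m\phi(m).$$
At an optimal scaling, (2) gives $a<a_1+1/d$. So $2\Phi(-m)\le m\phi(m)$, and $m\ge\hat m$ by (1). ∎

### C.1. Proof of Theorem 3.8

Let the limit of $R$ be $\mathcal N(\beta,4m^2)$. Since $\mathbb E\,e^R\le1$, the variables $e^{\zeta R}$ are bounded in $L^2$ and so uniformly integrable. Thus
$$H_{\hat\sigma_d}(\tau)\to\exp(\zeta\beta+2m^2\zeta^2).$$
By (7), this limit is real for all $\tau$. The imaginary part of the exponent is $\tau(\beta+2m^2)$, so $\beta=-2m^2$. The limit is then $e^{-2m^2\kappa}$, and Lemma C.1 applies.

### C.2. Proof of Proposition 4.4

It suffices to consider a subsequence along which $a(\hat\sigma_d)$ has a positive limit. Let $R_1$ and $h_d(\tau)$ denote the one-dimensional versions of $R$ and $H_\sigma(\tau)$, for the target $f$ and $\sigma=\hat\sigma_d$. Then $H_{\hat\sigma_d}=(h_d)^d$.

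Since $1\wedge e^R\le e^{R/2}$, we have $a(\hat\sigma_d)\le h_d(0)^d$. So $d(1-h_d(0))$ is bounded, and along a further subsequence it converges to some $m^2/2$. By (7), $1-h_d(0)\ge c_f\min\{\hat\sigma_d^2,1\}$ for a constant $c_f>0$. Hence $\hat\sigma_d^2=O(1/d)$.

Because $h_d$ is real and the proposal is symmetric,
$$1-h_d(\tau)=\frac12\,\mathbb E\int\big|f(x+\hat\sigma_dZ_1)^\zeta-f(x)^\zeta\big|^2dx=\mathbb E\big[|1-e^{\zeta R_1}|^2;\ R_1<0\big].$$
The last integrand is at most 4. By (3), the event $\{R_1<-\epsilon\}$ contributes $o(1/d)$ for every $\epsilon>0$. Moreover, $|1-e^{\zeta t}|^2/|1-e^{t/2}|^2\to4\kappa$ as $t\to0$. Comparing with $\tau=0$, and letting $d\to\infty$ and then $\epsilon\to0$, we obtain $d(1-h_d(\tau))\to2m^2\kappa$. So $H_{\hat\sigma_d}(\tau)\to e^{-2m^2\kappa}$, and Lemma C.1 applies.

## Appendix D. Proof of Theorem 4.2

Put $L:=11/2$ and parametrize the scaling as $\sigma=2m/\sqrt d$.

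### D.1. The limiting acceptance rate

Suppose $m_d\to m\in(0,\infty)$. The variable $T_d:=(d-\|X\|^2)/2$ has density proportional to $(1-2t/d)^{d/2-1}$ on $[0,L]$. Also,
$$N_d:=\frac{\|Y\|^2-\|X\|^2}2=2m_d\,\frac{\|X\|}{\sqrt d}\,\frac{X\cdot Z}{\|X\|}+2m_d^2\,\frac{\|Z\|^2}d,$$
where $X\cdot Z/\|X\|$ is standard normal and independent of $X$. Hence $(T_d,N_d)\Rightarrow(T,N)$, where $T$ has density $e^{-t}/(1-e^{-L})$ on $[0,L]$ and $N\sim\mathcal N(2m^2,4m^2)$ is independent of $T$.

The proposal is accepted exactly when $0\le T_d-N_d\le L$. Using (2) and the boundedness of $a_1$, we get
$$a\to\frac{F(m)}{1-e^{-L}},\qquad\operatorname{ESJD}\to\frac{4m^2F(m)}{1-e^{-L}},\tag{8}$$
where
$$F(m):=\mathbb E\int e^{-t}\,\mathbf 1_{[0,L]}(t)\,\mathbf 1_{[0,L]}(t-N)\,dt .$$

To evaluate $F$, write $\mathbf 1_{[0,L]}=\mathbf 1_{[0,\infty)}-\mathbf 1_{(L,\infty)}$. This produces four terms of the form
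$$\mathbb E\min\{e^{-\alpha},e^{-\beta-N}\}=e^{-\alpha}\,\Phi\Big(-m+\frac{\alpha-\beta}{2m}\Big)+e^{-\beta}\,\Phi\Big(-m-\frac{\alpha-\beta}{2m}\Big),$$
with $\alpha,\beta\in\{0,L\}$. Therefore
$$F(m)=2(1+e^{-L})\Phi(-m)-2\Phi\Big(-m-\frac L{2m}\Big)-2e^{-L}\Phi\Big(-m+\frac L{2m}\Big).\tag{9}$$
Since $e^{-L}\phi(m-\frac L{2m})=\phi(m+\frac L{2m})$, differentiation gives
$$F'(m)=-2\phi(m)\rho(m),\qquad\rho(m):=1+e^{-L}-2e^{-L/2}e^{-L^2/(8m^2)} .$$
Note that $F(0+)=1-e^{-L}$ and $F(\infty)=0$.

### D.2. Maximizing the limiting ESJD

Let $K(m):=m\phi(m)\rho(m)-F(m)$, so that $(m^2F)'=-2mK$. The function $\rho$ is decreasing, and
$$\rho\ge(1-e^{-L/2})^2>0.87,\qquad m\rho'(m)\ge-4e^{-L/2-1}>-0.1 .$$
For $0<m\le3/2$, it follows that
$$K'(m)=\phi(m)\big[(3-m^2)\rho(m)+m\rho'(m)\big]>0 .$$
For $m\ge3/2$, we have
$$F(m)=\int_m^\infty2\phi\rho\ \le\ 2\rho(m)\Phi(-m)\ \le\ \frac{2\rho(m)\phi(m)}m\ <\ m\phi(m)\rho(m),$$
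so $K(m)>0$. As $K(0+)<0$, the function $K$ has exactly one zero $m_*$, and this is the unique maximizer of $m^2F(m)$.

It remains to evaluate (9) at the single point $m_1=1.173$. Here $L/(2m_1)\approx2.344416$ and $e^{-L}\approx0.0040868$. To within $10^{-6}$,
$$\Phi(-m_1)=0.120398,\qquad\Phi\Big(-m_1-\frac L{2m_1}\Big)=0.000218,\qquad\Phi\Big(-m_1+\frac L{2m_1}\Big)=0.879284,$$
$$\phi(m_1)=0.200508,\qquad\phi\Big(m_1+\frac L{2m_1}\Big)=0.000821 .$$
These values give $0.23415<F(m_1)<0.23417$, while
$$m_1\phi(m_1)\rho(m_1)=m_1\Big[(1+e^{-L})\phi(m_1)-2\phi\Big(m_1+\frac L{2m_1}\Big)\Big]>0.23422 .$$
Thus $K(m_1)>0$, so $m_*<m_1$. Since $F$ is decreasing,
$$\frac{F(m_*)}{1-e^{-L}}>\frac{0.23415}{0.99592}>0.2351 .\tag{10}$$

### D.3. Convergence of the optimal scalings

Let $B$ be the ball of radius $\sqrt d$ centered at the origin. When nonempty, $B\cap(B-z)$ lies in a ball of radius $(d-\|z\|^2/4)^{1/2}$, so its volume is at most $e^{-\|z\|^2/8}|B|$. Also $|S_d|\ge(1-e^{-L})|B|\ge|B|/2$. Hence $C(z)\le2e^{-\|z\|^2/8}$, and
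$$\operatorname{ESJD}\le2\,\mathbb E\big[Ve^{-V/8}\big],\qquad V:=4m^2\|Z\|^2/d .$$

For fixed $d$, this bound tends to 0 as $m\to0$ or $m\to\infty$. The ESJD is positive and continuous, so it attains its maximum.

By bounded convergence, the bound also tends to 0 along any sequence $d\to\infty$ with $m_d\to0$ or $m_d\to\infty$. By (8), the maximal ESJD stays bounded away from 0. So the optimal values $\hat\sigma_d\sqrt d/2$ remain in a compact subset of $(0,\infty)$.

By (8) again, each of their limit points maximizes $m^2F(m)$, and so equals $m_*$. Therefore $a(\hat\sigma_d)\to F(m_*)/(1-e^{-L})$, and (10) completes the proof.
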